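\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\title{Bias In, How Much Bias Out?\\ The Exponential Cost of Undoing Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rambachan and Roth showed that a regression trained on data selected by a biased decision-maker can either inherit or reverse the bias. We ask how much bias the best possible algorithm must retain. We study their model when the decision-maker's private information is additive and has the same distribution for everyone, so that unbiased decisions would rank individuals correctly by their observable risk. If the decision-maker's bias is $\tau$ and there are $n$ observations, the smallest bias that any algorithm can guarantee is of order $\min\{\tau,1/\log n\}$. We find the exact constant and an algorithm that attains it. Consequently, $O(\tau^{-2})$ observations suffice to measure the bias, while $\exp(\Theta(1/\tau))$ are necessary and sufficient to remove a fixed fraction of it, even for an algorithm that is told $\tau$. Bias reversal is no remedy: under a mild shape condition, the reversed bias is at least as large as the original. If decisions may be noisy, almost all of a small bias survives any amount of data. In the model without noise, $O(\tau^{-2})$ randomly collected labels remove the exponential barrier.
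\end{abstract}

\section{Introduction}

Many training labels exist only because a person chose to create them. We learn whether a pedestrian carries contraband when an officer conducts a search, and whether an applicant is productive when a manager makes a hire. If that person discriminates, it is widely feared that an algorithm trained on the resulting records will discriminate too \cite{BS,Mayson}.

Rambachan and Roth \cite{RR} showed that the direction of the effect depends on the prediction exercise. As the police become more biased against a group, an algorithm that predicts who is searched treats the group more harshly. An algorithm that predicts which searches succeed treats it more leniently. Their results concern regressions that make no correction for selection and have unlimited data, and they leave both restrictions to future work. Since one regression inherits the bias and another reverses it, one may hope that a better algorithm would do neither.

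In this paper, we determine how far that hope can be realized. The police are taste-based discriminators \cite{Becker}: they search whites whose risk exceeds $c$ and African Americans whose risk exceeds $c-\tau$. We measure an algorithm's bias on the same scale, as the largest difference in risk between the groups that its ranking overrides. We assume that officers' private information shifts risk additively and has the same, unknown, distribution for everyone. Under this assumption, imitating unbiased officers gives a perfect ranking. The difficulty that we find is therefore caused by discrimination.

Our main result is that the smallest bias any algorithm can guarantee from $n$ stops is
\[
(1+o(1))\,\min\left\{\tau,\ \frac{(1+\gamma)(1-3\tau)\,\ell}{4\log n}\right\}.
\]
Here $\ell$ is the logarithmic range of search rates over which the algorithm is evaluated, and $\gamma$ describes how common very low search rates are. Until the sample size is exponential in $1/\tau$, no algorithm has a better guarantee than copying the police. After that point the guarantee improves logarithmically. The bias $\tau$ itself is easy to estimate, and being told its value does not help.

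To see why, suppose that at every observed search rate, 50 percent of searches of whites succeed and 48 percent of searches of African Americans succeed. The bias is then two percentage points. Compare a type of white pedestrian who is searched in 1 percent of stops with a type of African American pedestrian who is searched in 50 percent. If officers have almost no private information, then success rates equal risks, and the white type is two points riskier. Suppose instead that private information is exponentially distributed with a mean of one point, and that both thresholds are one point lower. The success rates are unchanged. But a fifty-fold difference in search rates now corresponds to $\log 50\approx4$ points of risk, and the African American type is about two points riskier. The second account must fail eventually, because probabilities are bounded. It need only fail for types who are searched exponentially rarely. Our lower bound formalizes this example, and our algorithm shows that nothing worse can happen.

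We then examine what changes the conclusion. The bias-reversing regression does not: if the density of private information is decreasing in the relevant range, its bias is at least $\tau$ in the opposite direction. Allowing for noisy officers makes the problem harder, since a bias of $\tau-O(\tau^2)$ then remains with unlimited data. Information about the threshold $c$ does help, and a modest number of random searches supplies it.

This paper belongs to the literature on selective labels \cite{LKLLM,KLLLM,KZ}. The closest works are \cite{RR} and \cite{Jin}, which compares the profits from the inheriting and reversing regressions. \cite{ADH} builds non-discriminatory algorithms using quasi-randomly assigned judges, and \cite{CLM} also exploits variation across decision-makers. \cite{RCK} and \cite{LMV} bound the performance and fairness of algorithms when selection depends on unobservables. \cite{GG} combines search rates and success rates to detect discrimination. To our knowledge, no earlier work finds the least bias attainable over all algorithms, or separates the cost of measuring bias from the cost of removing it.

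Several of our ingredients come from econometrics. Chandra and Staiger \cite{CS} use an additive model like ours and identify prejudice by comparing outcomes at equal selection probabilities. \cite{Abaluck} and \cite{GV} learn thresholds from rarely selected individuals. This is a form of identification at infinity, which is known to produce slow rates \cite{AS,KT}. Lemma \ref{lem:hit} is a selection correction in the tradition of \cite{Heckman}, based on the kind of differential identity that \cite{DM} uses for Roy models. That selection models without instruments can fail to be identified is well known \cite{HH}, and our lower bounds use Le Cam's two-point method \cite{Tsybakov}. Our contributions are the construction in Lemma \ref{lem:twin}, the algorithm that matches it, and the resulting formula.

Our analysis has limits. The formula describes a worst case, although Section \ref{sec:local} shows that the logarithmic barrier is widespread. The lower bounds apply to every model that contains ours, including the unrestricted model of \cite{RR}. The upper bounds rely on the additive structure. Parametric assumptions can avoid the barrier by excluding one of two populations that the data cannot distinguish. We also take labels to be accurately recorded.

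Section \ref{sec:model} sets out the model, Section \ref{sec:main} gives the main results, and Section \ref{sec:ext} extends them. Section \ref{sec:app} evaluates the bound at realistic sample sizes. The longer proofs are in the Appendix.

\section{A Model of Biased Decisions and Their Correction}\label{sec:model}

We use the policing language of \cite{RR}. Section \ref{sec:other} covers hiring and similar settings.

\subsection{The population}

An individual has recorded features $X$, race $R\in\{0,1\}$ with $R=1$ for African Americans, and an outcome $Y\in\{0,1\}$ that indicates contraband. Write $Z=(X,R)$, and call a value $z=(x,r)$ a \emph{cell}. Officers also see a variable $U$ that is not recorded. We assume that
\[
\mu:=\E[Y\mid Z,U]=m(Z)+U,
\]
where $U$ is independent of $Z$. Its distribution function $F$ is continuous, and is strictly increasing on its support, which is an interval. Since $\E[Y\mid Z]=m(Z)+\E[U]$, differences in $m$ are differences in true risk. Neither $m$ nor $F$ is known.

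\subsection{Police decisions}

The police search according to $S=1(\mu\ge c-\tau R)$, where $c$ is their threshold for whites and $\tau\ge0$ is their bias. Let $s(z)=\PP(S=1\mid Z=z)\in(0,1)$ be the search rate in cell $z$. We call $a(z)=\log(1/s(z))$ the \emph{selectivity} of the cell.

The variable $V=-\log(1-F(U))$ is standard exponential, and $U=Q(V)$ for a bounded, continuous, strictly increasing function $Q$ on $[0,\infty)$. In these terms,
\begin{equation}\label{eq:model}
m(z)=c-\tau r-Q(a(z)),\qquad S=1\big(V\ge a(Z)\big).
\end{equation}
We call the joint distribution of $(Z,S)$ the \emph{design}. Given a design, any triple $(Q,c,\tau)$ defines a population through \eqref{eq:model}, provided that
\begin{equation}\label{eq:valid}
\mu=c-\tau R-Q(a(Z))+Q(V)\in[0,1]\quad\text{almost surely.}
\end{equation}

\subsection{The ranking problem}

The data scientist observes $n$ independent copies of $(Z,S,SY)$. We also give her the design. This strengthens the lower bounds, and it sets aside the ordinary regression problem of predicting $S$, to which we return in Section \ref{sec:other}. An \emph{algorithm} is any rule, possibly randomized, that turns the data into a score $f(z)$. It may use race, correct for selection or impose fairness constraints.

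We evaluate scores on a fixed \emph{window} of cells, those with $a(z)\in[\alpha,\beta]$, where $0<\alpha<\beta$. Let $\ell=\beta-\alpha$. A \emph{pair} consists of a white cell $z_0$ and an African American cell $z_1$ in the window. With $a_r=a(z_r)$, its risk gap is
\begin{equation}\label{eq:gap}
\Delta=m(z_0)-m(z_1)=\tau-\big(Q(a_0)-Q(a_1)\big).
\end{equation}
The score \emph{misranks} the pair if $(f(z_0)-f(z_1))\,\Delta\le0$. The \emph{bias} of the score is
\[
B(f)=\sup\{|\Delta| : f\text{ misranks }(z_0,z_1)\},\qquad\sup\emptyset=0.
\]
Thus a rule that searches everyone above a cutoff in $f$ never passes over a cell in order to search a cell of the other race that is safer by more than $B(f)$. For the police, the corresponding quantity is $\tau$. Indeed, $s$ is a strictly increasing function of $m(z)+\tau r$, so imitating the police gives $B(s)\le\tau$.

\begin{assumption}\label{as:design}
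Every selectivity in $[\alpha,\beta]$ occurs in both groups. For $r=0,1$, the measure $\PP(a(Z)\in\cdot\,,R=r)$ has a density $p_r$ on $[\alpha,\infty)$ with $C^{-1}e^{-\gamma a}\le p_r(a)\le Ce^{-\gamma a}$, for constants $\gamma>0$ and $C\ge1$.
\end{assumption}

We maintain Assumption \ref{as:design} throughout. It holds with $\gamma=1$ if search rates are uniformly distributed in each group. Fix $K\ge1+2/\ell$, and let $\cP(\tau)$ be the set of populations with the given design and bias $\tau$ for which $Q$ is $K$-Lipschitz. When $U$ has a density, this says that its hazard rate is at least $1/K$. Our object of study is
\[
b_n(\tau)=\inf\Big\{b:\ \text{some algorithm has }\PP\big(B(f)\le b\big)\ge\tfrac23\text{ in every population in }\cP(\tau)\Big\}.
\]
The algorithm in this definition may depend on $\tau$. Constants in $O(\cdot)$ and $\asymp$ depend only on $\alpha,\beta,\gamma,C,K$.

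\section{Main results}\label{sec:main}

\subsection{Measuring and reversing bias}

We begin with what the labels reveal. The \emph{hit rate} of a cell is $\E[Y\mid Z=z,S=1]$. Define
\begin{equation}\label{eq:g}
M(a)=\E[Q(a+V)],\qquad g(a)=M(a)-Q(a)=\int_a^\infty e^{-(u-a)}Q'(u)\,du,
\end{equation}
where the last equality holds for Lipschitz $Q$ by Fubini's theorem.

\begin{lem}\label{lem:hit}
The hit rate of cell $z$ is $y_r(a(z))$, where $y_r(a)=c-\tau r+g(a)$. Moreover, $M'=g$, and
\begin{equation}\label{eq:correct}
m(z)=y_r(a(z))-\int_\alpha^{a(z)}\big(y_0(u)-c\big)\,du-M(\alpha).
\end{equation}
\end{lem}
\noindent\textit{Proof.} Given $V\ge a$, the variable $V-a$ is standard exponential. The hit rate is therefore $m(z)+M(a(z))$, which equals $y_r(a(z))$ by \eqref{eq:model}. Differentiating $M(a)=e^a\int_a^\infty e^{-u}Q(u)\,du$ gives $M'=M-Q=g=y_0-c$. Integrating from $\alpha$ gives \eqref{eq:correct}. $\Box$

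\medskip
As in \cite{CS}, the bias is the difference $y_0(a)-y_1(a)$ between hit rates at equal search rates. The estimator
\begin{equation}\label{eq:tau}
\frac1{n\ell}\sum_{i=1}^n(1-2R_i)\,S_iY_i\,\frac{e^{a(Z_i)}}{p_{R_i}(a(Z_i))}\,1\big(a(Z_i)\in[\alpha,\beta]\big)
\end{equation}
has mean $\ell^{-1}\int_\alpha^\beta(y_0-y_1)=\tau$ and bounded summands. It therefore measures the bias with error $O(n^{-1/2})$. Ranking by risk is a different matter, because \eqref{eq:correct} requires the threshold $c$.

The bias-reversing algorithm of \cite{RR} ranks cells by their hit rates and omits the integral in \eqref{eq:correct}. Our first result gives the size of the reversal.

\begin{proposition}\label{prop:over}
Suppose that $U$ has a density that is nonincreasing above $Q(\alpha)$. Then the hit rate misranks every pair in which the African American cell is riskier by at most $\tau$. In particular, its bias is at least $\tau$ if $Q(\beta)-Q(\alpha)\ge2\tau$.
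\end{proposition}
\noindent\textit{Proof.} The density of $U$ at $Q(v)$ is $e^{-v}/Q'(v)$ for almost every $v\geq\alpha$, so we may take $e^vQ'(v)$ to be nondecreasing on $[\alpha,\infty)$. By \eqref{eq:g}, $g(a)\ge Q'(a)\int_a^\infty e^{-2(u-a)}du=Q'(a)/2$. If $-\tau\le\Delta<0$, then $a_0>a_1$ by \eqref{eq:gap}, and Lemma \ref{lem:hit} gives
\[
y_0(a_0)-y_1(a_1)=\Delta+\int_{a_1}^{a_0}g(u)\,du\ \ge\ \Delta+\frac{\tau-\Delta}{2}\ \ge\ 0.
\]
If $Q(\beta)-Q(\alpha)\ge2\tau$, some pair has $\Delta=-\tau$. $\Box$

\medskip
The density condition holds if $U$ is symmetric and unimodal and search rates in the window are at most one half. The overshoot can be large. If $Q(v)=-Te^{-\nu v}$, the hit rate equals $(c-\tau r+\nu m(z))/(1+\nu)$. It then ranks cells exactly as a decision-maker with bias $\tau/\nu$ against whites would. Uniform $U$ corresponds to $\nu=1$, and $\nu$ can be arbitrarily small.

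\subsection{A lower bound for all algorithms}

Adding a linear function to $Q$ raises every hit rate by the same amount, and lowering $c$ cancels this change. The ranking of cells by risk changes, but the data do not. A linear function is unbounded, so we bend it at a selectivity $L$ beyond which there are almost no labels. For $L\ge\beta$, let
\[
H(v)=\begin{cases}v,&v\le L,\\ L+2\big(1-e^{-(v-L)}\big),&v>L.\end{cases}
\]
This function is increasing, $2$-Lipschitz and bounded by $L+2$. For $\kappa>0$, the \emph{$\kappa$-twin} of $(Q,c,\tau)$ is $(Q+\kappa H,\,c-\kappa,\,\tau)$, with the same design. We mark its quantities with a tilde.

\begin{lem}\label{lem:twin}
The $\kappa$-twin satisfies $-\kappa(L+3)\le\tilde\mu-\mu\le\kappa(L+1)$, and every pair has $\tilde\Delta=\Delta-\kappa(a_0-a_1)$. If both triples satisfy \eqref{eq:valid}, the total variation distance between their samples is at most $n\,\PP(S=1,\,a(Z)>L)$.
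\end{lem}
\noindent\textit{Proof.} The first claim follows from $\tilde\mu-\mu=\kappa\big(H(V)-H(a(Z))-1\big)$, and the second from \eqref{eq:gap}. For $a\le L$,
\[
\int_a^\infty e^{-(u-a)}H'(u)\,du=\big(1-e^{-(L-a)}\big)+e^{-(L-a)}\int_0^\infty2e^{-2w}\,dw=1.
\]
Hence $\tilde g(a)=g(a)+\kappa$ and $\tilde y_r(a)=y_r(a)$ for $a\le L$. The two populations share the distribution of $(Z,S)$. Each observation can therefore be coupled to agree unless $S=1$ and $a(Z)>L$. $\Box$

\medskip
Call $L\ge\beta$ a \emph{horizon} if $n\,\PP(S=1,\,a(Z)>L)\le1/4$. This probability is at most $e^{-L}$, so $\max\{\beta,\log4n\}$ is always a horizon.

\begin{thm}\label{thm:lower}
Let $0<\tau<1/3$ and let $L$ be a horizon. Then
\[
b_n(\tau)\ \ge\ b:=\min\left\{\tau,\ \frac{(1-3\tau)\,\ell}{4(L+2)}\right\}.
\]
More precisely, fix $\lambda\in(0,1/4)$ and consider the pairs with $a_0\ge\beta-\lambda\ell$ and $a_1\le\alpha+\lambda\ell$, weighted by the population frequencies of their cells. For every algorithm there is a population in $\cP(\tau)$ in which, with probability at least $3/8$, it misranks at least half of these pairs, each with $|\Delta|\ge(1-4\lambda)b$.
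\end{thm}
\noindent\textit{Proof.} Let $\phi$ equal $0$ up to $\alpha+\ell/4$, equal $1$ from $\beta-\ell/4$ onward, and be linear in between. Set
\[
Q(v)=(\tau-b)\phi(v)+4\lambda b\,(1-e^{-v}),\qquad\kappa=2b/\ell,\qquad c=2\tau+\kappa(L+3).
\]
The function $Q$ is strictly increasing with values in $[0,\tau]$, so $\mu\in[c-2\tau,c+\tau]$. By Lemma \ref{lem:twin}, both $\mu$ and the risk $\tilde\mu$ of the $\kappa$-twin lie in $[0,\,3\tau+2\kappa(L+2)]$. This interval is contained in $[0,1]$ by the choice of $b$. Both $Q$ and $Q+\kappa H$ have slope at most $2(\tau-b)/\ell+b+4b/\ell\le K$. Both populations therefore belong to $\cP(\tau)$.

For the pairs in the statement, $\phi(a_0)-\phi(a_1)=1$ and $a_0-a_1\ge(1-2\lambda)\ell$. Thus
\[
(1-4\lambda)b\le\Delta\le b,\qquad\tilde\Delta\le b-2b(1-2\lambda)=-(1-4\lambda)b.
\]
Let $A$ be the event that $f(z_0)\le f(z_1)$ for at least half of these pairs. On $A$, at least half are misranked in the first population. On its complement, at least half are misranked in the twin. By Lemma \ref{lem:twin}, $\PP(A)+\tilde\PP(A^c)\ge3/4$, so one of the two probabilities is at least $3/8>1/3$. Letting $\lambda\to0$ gives $b_n(\tau)\ge b$. $\Box$

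\medskip
The errors in Theorem \ref{thm:lower} affect a share of pairs that does not shrink with $n$, so they are not an artifact of the supremum in $B(f)$. The proof uses Assumption \ref{as:design} only to ensure that these pairs have positive frequency. If search rates were instead bounded away from zero, one horizon would serve for every $n$, and the bound would not tend to zero.

\subsection{An optimal algorithm}

We now show that twins are the only obstacle. By \eqref{eq:correct}, it is enough to estimate $c$. The white hit rate exceeds $c$ by $g=M'\ge0$. Because risks lie in $[0,1]$, the integral of $g$ is bounded. Averaging the hit rate over a long interval of selectivities therefore recovers $c$, with an error inversely proportional to the length of the interval. That length is of order $\log n$. The error is one-sided, and subtracting half of its largest relevant value gives the optimal constant.

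Let $\delta=(\log n)^{-2}$, $\Lambda=(\log n-\sqrt{\log n})/(1+\gamma)$ and $D=\Lambda-\beta$, which is positive for large $n$. The algorithm has three steps.
\begin{enumerate}
\item Split $[\alpha,\Lambda]$ into bins with lengths between $\delta/2$ and $\delta$. Let $\hat y_r(a)$ be the mean label among searched members of group $r$ whose selectivity is in the same bin as $a$, or zero if there are none. For a trial threshold $t$, define on the window
\[
f_t(z)=\hat y_r(a(z))-\int_\alpha^{a(z)}\big(\hat y_0(u)-t\big)\,du.
\]
\item Set $\hat\tau=\hat y_0(\alpha)-\hat y_1(\alpha)$ and
\[
\hat c=\frac1D\left(\int_\beta^\Lambda\hat y_0(u)\,du-\frac{1-3\hat\tau}{4}\right).
\]
\item If $\hat\tau\le(1-3\hat\tau)\ell/(4D)$, output the search rate $s$. Otherwise output $f_{\hat c}$.
\end{enumerate}

\begin{thm}\label{thm:main}
Fix $\bar\tau<1/3$. As $n\to\infty$, uniformly over $\tau\in(0,\bar\tau]$,
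\[
b_n(\tau)=(1+o(1))\,\min\left\{\tau,\ \frac{(1+\gamma)(1-3\tau)\,\ell}{4\log n}\right\}.
\]
The algorithm above, which is not told $\tau$, attains this bound with probability tending to one, uniformly over $\tau\in[0,\bar\tau]$ and over $\cP(\tau)$.
\end{thm}
\noindent\textit{Proof.} See Appendix \ref{app:main}. $\Box$

\medskip
The restriction on $\tau$ excludes only a trivial case. If $\tau\ge1/3$, then \eqref{eq:gap} and inequality \eqref{eq:range} in the Appendix show that the white cell is weakly riskier in every pair.

\begin{cor}\label{cor:exp}
Fix $\rho\in(0,1)$, and let $N(\tau)$ be the smallest $n$ with $b_n(\tau)\le\rho\tau$. As $\tau\to0$,
\[
N(\tau)=\exp\left((1+o(1))\,\frac{(1+\gamma)\,\ell}{4\rho\tau}\right).
\]
In contrast, $O(\tau^{-2})$ stops suffice to estimate $\tau$ to within one percent of its value with probability $0.99$.
\end{cor}
\noindent\textit{Proof.} For each fixed $n$, Theorem \ref{thm:lower} gives $b_n(\tau)=\tau$ once $\tau$ is small. Hence $N(\tau)\to\infty$, and the formula follows from the uniformity in Theorem \ref{thm:main}. The last claim is Chebyshev's inequality applied to \eqref{eq:tau}. $\Box$

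\medskip
A data scientist can thus establish that the police discriminate, and by how much, with far less data than she needs to guarantee a less biased ranking. Table \ref{tab:summary} collects these results and those of the next section.

\begin{table}[h]
\centering
\caption{Bias out when the bias in is $\tau$}\label{tab:summary}
\begin{tabular}{lll}
Algorithm & Bias & Result\\\hline
Predict $S$ & at most $\tau$ & Section \ref{sec:model}\\
Predict $Y$ given $S=1$ (decreasing density) & at least $\tau$, reversed & Proposition \ref{prop:over}\\
Best possible, whether or not told $\tau$ & $\asymp\min\{\tau,1/\log n\}$ & Theorem \ref{thm:main}\\
Best possible, police may be noisy & at least $\tau-O(\tau^2)$ & Proposition \ref{prop:noise}\\
Told $c$ & $O((\log n/n)^{1/3})$ & Proposition \ref{prop:audit}\\
Best possible, with $k$ random searches & $\asymp\min\{\tau,1/\log n,k^{-1/2}\}$ & Proposition \ref{prop:audit}
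\end{tabular}
\end{table}

\section{Extensions}\label{sec:ext}

\subsection{Beyond the least favorable population}\label{sec:local}

The proof of Theorem \ref{thm:lower} uses a special population to obtain the exact constant. The logarithmic rate arises near any population in which risks are bounded away from zero and one and the risks of the two groups overlap.

\begin{proposition}\label{prop:local}
Take a population in $\cP(\tau)$ with $\mu\in[\omega,1-\omega]$ for some $\omega>0$, and with $0<\tau\le Q(\beta)-Q(\alpha)$. Let $K_0$ be the Lipschitz constant of $Q$ on $[\alpha,\beta]$, let $L$ be a horizon, and let $\kappa=\omega/(L+3)$. In either this population or its $\kappa$-twin, any given algorithm has
\[
B(f)\ \ge\ \frac{\tau}{1+2K_0(L+3)/\omega}
\]
with probability at least $3/8$.
\end{proposition}
\noindent\textit{Proof.} The twin satisfies \eqref{eq:valid} by Lemma \ref{lem:twin}. By continuity, some $a_0\in(\alpha,\beta)$ solves $Q(a_0)-Q(\alpha)+\kappa(a_0-\alpha)/2=\tau$. It satisfies $a_0-\alpha\ge\tau/(K_0+\kappa/2)$. A pair with selectivities $a_0$ and $a_1=\alpha$ has $\Delta=-\tilde\Delta=\kappa(a_0-\alpha)/2\ge\tau\kappa/(2K_0+\kappa)$. Apply the last step of the proof of Theorem \ref{thm:lower} to the event $f(z_0)\le f(z_1)$. $\Box$

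\subsection{Noisy decision-making}

Rambachan and Roth show that bias reversal persists when officers search according to $1(\mu+\epsilon\ge c-\tau R)$, for an independent error $\epsilon$ with strictly increasing hazard. If the data scientist cannot rule out such errors, even the logarithmic improvement is lost.

\begin{proposition}\label{prop:noise}
For every sufficiently small $\tau>0$, there are a population in $\cP(\tau)$ and a population with noisy officers of bias $\tau$ that generate the same distribution of $(Z,S,SY)$ and have the following property. In one of them, any given algorithm has $B(f)\ge\tau/(1+10\tau/\ell)$ with probability at least $1/2$, whatever the sample size.
\end{proposition}
\noindent\textit{Proof.} Set $c=(1+\tau)/2$ and
\[
\nu=\frac{5\tau}{\ell},\qquad d=e^{-\nu\alpha}-e^{-\nu\beta},\qquad T=\frac{2\tau(1+\nu)}{(1+2\nu)d},\qquad T'=\frac{\nu T}{1+\nu}.
\]
The first population has $Q(v)=-Te^{-\nu v}$. As $\tau\to0$, we have $T\to2/5$. For small $\tau$, it follows that $T\le(1-\tau)/2$ and $\nu T\le K$, so this population is in $\cP(\tau)$. By \eqref{eq:g}, its hit rates are $c-\tau r+T'e^{-\nu a}$.

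In the second population, officers have no private information, risk is $m(z)=c-\tau r+T'e^{-\nu a(z)}$, and $\epsilon=-T'e^{-\nu V}$ with $V$ independent of $(Z,Y)$. The hazard of $\epsilon$ at $-T'e^{-\nu v}$ is $e^{\nu v}/(\nu T')$, which is strictly increasing. Officers search exactly when $V\ge a(Z)$, and the hit rate is $m(z)$. The data therefore have the same distribution as before.

A pair with $a_0=\beta$ and $a_1=\alpha$ has gap $\tau-Td=-\tau/(1+2\nu)$ in the first population and $\tau-T'd=\tau/(1+2\nu)$ in the second. Every score misranks it in at least one of them. $\Box$

\subsection{Known thresholds and random searches}

A population and its twin have the same bias but different thresholds. This suggests collecting information about $c$. Suppose that, in addition to the $n$ stops, $k$ individuals are drawn at random and searched regardless of the officer's judgment. Define $b_{n,k}(\tau)$ in the same way as $b_n(\tau)$.

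\begin{proposition}\label{prop:audit}
(i) Given a number $t$, an algorithm can achieve $B(f)\le\ell\,|t-c|+O((\log n/n)^{1/3})$ with probability tending to one, uniformly over $\tau$ and $\cP(\tau)$.

(ii) For large $n$, $1\le k\le\sqrt n$ and $0<\tau\le1/10$,
\[
b_{n,k}(\tau)\asymp\min\left\{\tau,\ \frac1{\log n},\ \frac1{\sqrt k}\right\}.
\]
\end{proposition}
\noindent\textit{Proof.} See Appendix \ref{app:audit}. $\Box$

\medskip
With $O(\tau^{-2})$ random searches, polynomially many ordinary stops suffice to halve the bias. The ordinary stops estimate the hit rate curves, and the random searches are needed only for the single number $c$.

\subsection{Estimated search rates and other settings}\label{sec:other}

The rate $1/\log n$ does not require exact knowledge of the design. Suppose that separate data give an estimate $\hat s>0$ with $\sup_z|\hat s(z)-s(z)|\le n^{-\xi}$ for some $\xi>0$. Let $\hat a=\log(1/\hat s)$ and $\Lambda=\frac12\min\{\xi,(1+\gamma)^{-1}\}\log n$. Assign stops to bins using $\hat a$, and evaluate $f_{\hat c}$ at the point of $[\alpha,\beta]$ nearest to $\hat a(z)$. Whenever $\min\{a,\hat a\}\le\Lambda$, we have $|\hat a-a|=O(n^{-\xi/2})=o(\delta)$. For large $n$, each bin therefore receives all cells in an interval of selectivities of length $\delta/4$, and no cell farther than $\delta$ from the bin. Lemma \ref{lem:bins} below then holds with different constants. The argument of Appendix \ref{app:main} gives $B(f_{\hat c})=O(1/\Lambda)$, which is again of order $1/\log n$.

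In hiring, lending and admissions, a biased decision-maker applies the higher threshold $c+\tau R$ to the disadvantaged group. Exchanging the group labels and replacing $c$ by $c+\tau$ turns this into our model. Our definitions are symmetric in the two groups, so Theorems \ref{thm:lower} and \ref{thm:main} apply unchanged.

\section{Illustration: The Scale of Stop, Question and Frisk}\label{sec:app}

Theorem \ref{thm:lower} is a finite-sample bound, so we can evaluate it directly. This is a calculation, and it uses no police data. Taking $L=\log4n\ge\beta$, the theorem gives $b_n(\tau)=\tau$ whenever
\[
\tau\le\frac{\ell}{4\log(4n)+8+3\ell}.
\]
Let the window contain search rates from 1 to 50 percent, so that $\ell=\log50$. The New York City data studied in \cite{RR} contain roughly four million stops. At that sample size, no algorithm can guarantee any reduction in a bias of up to $4.5$ percentage points. With $10^9$ stops the figure is $3.6$ points, and with $10^{18}$ stops it is still $2.0$ points.

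These figures allow individual risks to range over $[0,1]$. If risks are known to lie in an interval of length $w$, the same proof applies with $w-3\tau$ in place of $1-3\tau$, and each figure is multiplied by $w$.

\section{Conclusion}

Whether a given regression inherits or reverses human bias depends on its label and its sample. We have shown that the size of the bias is much harder to change than its direction. In a model where unbiased decisions would yield a perfect ranking, no algorithm can guarantee less bias than the decision-maker until it has exponentially many observations, and we have found the exact exponent. In this sense, ``bias in, bias out'' holds for all algorithms.

The results also indicate which additional information is worth collecting. Tests for discrimination estimate the difference between the thresholds applied to two groups. Correcting the discrimination requires their level, which selective labels reveal very slowly and a small experiment reveals quickly.

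\appendix
\section{Remaining Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first analyze Step 1 of the algorithm for general $\Lambda$ and $\delta$.

\begin{lem}\label{lem:bins}
Let $\Lambda\ge\beta$, $0<\delta\le\min\{1,\ell\}$ and $\eta=(K+1)\delta$. In any population in $\cP(\tau)$, except with probability at most
\begin{equation}\label{eq:fail}
\frac{12\Lambda}{\delta}\exp\left(-\frac{n\delta^3e^{-(1+\gamma)\Lambda}}{16C}\right),
\end{equation}
we have $|\hat y_r-y_r|\le\eta$ on $[\alpha,\Lambda]$ for $r=0,1$. On this event, for all $t$ and all $z$ in the window,
\begin{align}
\big|f_t(z)-m(z)-M(\alpha)-(t-c)(a(z)-\alpha)\big|&\le(1+\ell)\eta,\label{eq:score}\\
B(f_t)&\le\ell\,|t-c|+2(1+\ell)\eta.\label{eq:bias}
\end{align}
\end{lem}
\noindent\textit{Proof.} By \eqref{eq:g}, $0\le g\le K$. Since $g'=g-Q'$ almost everywhere and $0\le Q'\le K$, the functions $g$, $y_0$ and $y_1$ are $K$-Lipschitz.

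Fix a bin and a group. A stop is a search in that bin and group with probability at least $\pi=\delta e^{-(1+\gamma)\Lambda}/(2C)$. By the Chernoff bound, there are at least $n\pi/2$ such searches except with probability $e^{-n\pi/8}$. Conditional on all $(Z_i,S_i)$, their labels are independent, with means within $K\delta$ of $y_r(a)$ for every $a$ in the bin. By Hoeffding's inequality, their average is then within $\delta$ of its conditional mean except with probability $2e^{-n\pi\delta^2}$. There are at most $4\Lambda/\delta$ combinations of bin and group, so a union bound gives \eqref{eq:fail}.

Subtracting \eqref{eq:correct} from the definition of $f_t$ gives \eqref{eq:score}. A misranked pair has $|\Delta|\le|f_t(z_0)-f_t(z_1)-\Delta|$, so \eqref{eq:score} implies \eqref{eq:bias}. $\Box$

\medskip
\noindent\textit{Lower bound.} Assumption \ref{as:design} gives $\PP(S=1,\,a(Z)>L)\le2Ce^{-(1+\gamma)L}$ for $L\ge\alpha$. Hence $L=\log(8Cn)/(1+\gamma)$ is a horizon for large $n$. Theorem \ref{thm:lower} gives the lower bound, uniformly in $\tau$.

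\medskip
\noindent\textit{Upper bound.} For the algorithm's choices of $\delta$ and $\Lambda$,
\[
n\delta^3e^{-(1+\gamma)\Lambda}=\frac{e^{\sqrt{\log n}}}{(\log n)^{6}},\qquad\frac\Lambda\delta\le(\log n)^3,
\]
so \eqref{eq:fail} tends to zero. We work on the event of Lemma \ref{lem:bins}. There $\eta=O((\log n)^{-2})$ and $|\hat\tau-\tau|\le2\eta$.

We first bound the range of $Q$. Whites with $a(Z)$ arbitrarily near $\alpha$ and $V$ arbitrarily large have positive probability. So do African Americans with $a(Z)$ arbitrarily large and $V$ arbitrarily near $\alpha$. Condition \eqref{eq:valid} therefore gives $Q(\infty)-Q(\alpha)\le1-c$ and $Q(\infty)-Q(\alpha)\le c-\tau$. Adding these inequalities,
\begin{equation}\label{eq:range}
Q(\infty)-Q(\alpha)\le\frac{1-\tau}2.
\end{equation}

Let $G=Q(\beta)-Q(\alpha)$ and $J=\int_\beta^\Lambda g(u)\,du=M(\Lambda)-M(\beta)$. Since $M(\Lambda)\le Q(\infty)$ and $M(\beta)\ge Q(\beta)$,
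\[
0\le J\le\frac{1-\tau}2-G=\frac{1-3\tau}2+(\tau-G).
\]
Because $y_0=c+g$, we have $\hat c-c=D^{-1}\big(J-(1-3\tau)/4\big)+O(\eta)$. It follows that
\[
|\hat c-c|\le\frac1D\left(\frac{1-3\tau}4+\max\{\tau-G,0\}\right)+O(\eta).
\]

If $f_{\hat c}$ misranks no pair, its bias is zero. Otherwise, $B(f_{\hat c})\ge\max\{\tau-G,0\}$, because every pair has $\Delta\ge\tau-G$ by \eqref{eq:gap}. Write $\theta=(1-3\tau)\ell/(4D)$. Then \eqref{eq:bias} gives
\[
B(f_{\hat c})\le\theta+\frac\ell D\,B(f_{\hat c})+O(\eta).
\]
Now $D=(1+o(1))\log n/(1+\gamma)$, and $\eta=o(\theta)$ uniformly over $\tau\le\bar\tau$. Rearranging yields $B(f_{\hat c})\le(1+o(1))\theta$.

It remains to check Step 3. If the algorithm outputs $s$, its bias is at most $\tau$, and the test implies $\tau\le\theta+O(\eta)=(1+o(1))\theta$. If it outputs $f_{\hat c}$, its bias is at most $(1+o(1))\theta$, and the test implies $\tau\ge(1-o(1))\theta$. In both cases the bias is at most $(1+o(1))\min\{\tau,\theta\}$. $\Box$

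\subsection{Proof of Proposition \ref{prop:audit}}\label{app:audit}

\noindent\textit{Part (i).} Apply Lemma \ref{lem:bins} with $\Lambda=\beta$ and $\delta^3=16Ce^{(1+\gamma)\beta}(\log n)/n$. Then \eqref{eq:fail} equals $12\beta/(n\delta)$, which tends to zero, and \eqref{eq:bias} is the claimed bound.

\medskip
\noindent\textit{Part (ii), upper bound.} Imitation and Theorem \ref{thm:main} give the first two terms of the minimum. For the third, construct the scores $f_t$ as in part (i). Then $\eta=O(k^{-1/2})$, because $k\le\sqrt n$. Let $\bar a$ be the mean selectivity of individuals in the window. Let $\psi(z)$ be proportional to $a(z)-\bar a$ in the window and zero outside it, scaled so that $\E[\psi(Z)a(Z)]=1$. Then $\E[\psi(Z)]=0$, and $\psi=O(1)$ by Assumption \ref{as:design}. From the random searches $(Z_j,Y_j)$, compute
\[
t=\frac1k\sum_{j=1}^k\psi(Z_j)\big(Y_j-f_0(Z_j)\big).
\]
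By \eqref{eq:score}, on the window $\E[Y\mid Z=z]-f_0(z)$ equals $c\,a(z)$ plus a constant, up to an error $O(\eta)$. Condition on the $n$ stops, and suppose that the event of Lemma \ref{lem:bins} holds. Then $t$ has mean $c+O(\eta)$, and it has variance $O(1/k)$ because $|f_0|\le1+\ell$. By Chebyshev's inequality, $|t-c|=O(k^{-1/2})$ with conditional probability at least $0.9$. Now apply \eqref{eq:bias}.

\medskip
\noindent\textit{Part (ii), lower bound.} Use the construction in the proof of Theorem \ref{thm:lower}, but with
\[
\lambda=1/8,\qquad L=\log4n,\qquad c=1/2,\qquad b=b_0\min\{\tau,\,1/\log n,\,k^{-1/2}\},
\]
where $b_0\in(0,1)$ is a small constant. Then $\mu\in[0.3,0.6]$. For small $b_0$ we have $\kappa(L+3)\le0.3$, so both populations belong to $\cP(\tau)$.

Since $H$ is $2$-Lipschitz, $|\tilde\mu-\mu|\le\kappa(1+2V+2a(Z))$, which has second moment $O(\kappa^2)$. Even if a random search revealed all of $(Z,V,Y)$, the Kullback--Leibler divergence between its two distributions would be at most
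\[
\E\left[\frac{(\tilde\mu-\mu)^2}{\mu(1-\mu)}\right]=O(\kappa^2).
\]
By Pinsker's inequality, the $k$ random searches add $O(\kappa\sqrt k)=O(b_0)$ to the total variation distance. For small $b_0$, the total distance is therefore at most $1/4+1/20=0.3$. The last step of the proof of Theorem \ref{thm:lower} now shows that, in one of the two populations, $B(f)\ge b/2$ with probability at least $0.35>1/3$. $\Box$

\end{document}
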